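# How Much Must Quid Pro Quo Remember? The Memory Cost of Fair Collaboration without Payments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Quid Pro Quo mechanism (QPQ) shares tasks among selfish nodes without payments and without knowing their cost distributions. In place of both, it keeps a public history of reports. We ask how long this record has to be. We consider a fixed number of players with independent costs in $[0,1]$, drawn afresh for each task. An honest player acts only on the public state, the round number, and her own distribution and current cost. For every profile of distributions we require, up to $\varepsilon$ per task, that honesty be an equilibrium and that nobody do worse than under ideal QPQ. We prove that $\Theta(\varepsilon^{-1/2})$ bits of public state are necessary and, over long enough horizons, sufficient. The lower bound allows arbitrary messages and randomization. The matching mechanism is deterministic, and it protects an honest player even if all the others collude. In contrast, over long horizons $O(\log(1/\varepsilon))$ bits suffice if the distributions are known or the state can be hidden from the players.

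## 1 Introduction

Nodes that cannot pay each other can still trade favors, provided that somebody keeps track of them. In the Quid Pro Quo mechanism of Santos, Fernández Anta and López Fernández [1], each node passes its cost for a task through its own distribution function. This is the Probability Integral Transformation (PIT). The task goes to the node with the smallest result. Honest reports are uniform on $[0,1]$, so a goodness-of-fit test on past reports can be used to discourage lies. All nodes run the same test on the same data, and no central entity is needed.

The analysis in [1] assumes a perfect test. The implementation runs the test on a short window of reports, because storing all of them is impractical. This leaves open a basic question: *how much does such a system have to remember?*

One might expect very little. The PIT seems to remove the unknown distributions from the problem, and a balance of favors takes only logarithmically many bits. We show that exponentially more is needed. Up to a constant factor, reaching error $\varepsilon$ takes as many bits as writing down an arbitrary distribution function with $L^2$ accuracy $\sqrt\varepsilon$.

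The reason is that the PIT is also an attack. Suppose a player normalizes her cost with the distribution that an observer of the current state would *predict* for her. Averaged over her possible distributions, her report is then exactly uniform in every state. She profits from whatever the state fails to record about her true distribution.

### 1.1 State of the Art

QPQ is a linking mechanism in the sense of Jackson and Sonnenschein [2]. The later analysis in [3] also assumes a perfect test.

Quantitative work on these mechanisms has concentrated on the number of decisions and on the patience of the players. Ball and Kattwinkel [4] give finite-sample guarantees for quotas. For known distributions, Gorokh et al. [5] use artificial currency, and Balseiro et al. [6] and Blanchard and Jaillet [7] use promised utilities. For a common unknown distribution, Yin et al. [8] compare empirical distribution functions. They bound both regret and the gain from lying by $\tilde O(\sqrt T)$ over $T$ rounds.

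Csóka [9] studies the analogue of the QPQ payoff for goods, under the name *fair floor*, and shows that a virtual first-price auction lets each player secure it [10]. The securing strategy is an outside option and need not be a best response. Our lower bound applies once honest behavior must also be nearly optimal.

Memory has been studied for tests without incentives. Berg et al. [11] bound the number of states needed to test uniformity of independent samples. Ajtai et al. [12] study streaming algorithms whose state is visible to an adversary, as the state of QPQ is. Such bounds do not settle our question. An undetected lie need not be profitable, and a mechanism need not run a test at all. We know of no earlier lower bound on the memory of a linking mechanism.

Several of our tools have precedents:

- The attack resembles the insider's strategy in Kyle's market model [13].
- Entropy bounds against finite automata go back to Neyman and Okada [14].
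- The last step of the lower bound is a deficit argument in the spirit of Myerson and Satterthwaite [15].
- The mechanisms use Radner's review phases [16], the telescoping argument for rotor walks [17], and dyadic balancing similar to that of online thinning [18].

### 1.2 Contributions

The model is given in Section 2. Its main restriction is that honest players keep no history beyond the counted state and do not use each other's distributions. Deviating players have no such limits. The number $n$ of players is fixed, and the upper bounds require a horizon at least polynomial in $1/\varepsilon$.

**Optimal memory.** Error $\varepsilon$ for all distributions on $[0,1]$ requires $\Omega(\varepsilon^{-1/2})$ public bits (Theorem 5.4). This holds at every horizon, even if players may announce their whole distribution in every round. A deterministic mechanism attains the bound (Theorem 4.4).

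**Smooth distributions.** For distribution functions with $p$ bounded derivatives and densities in $[1/2,3/2]$, the answer is $\varepsilon^{-1/(2p)}$, up to one logarithmic factor (Corollary 3.4 and Theorem 5.4).

**The source of the cost.** If the distributions are known, or if a central entity can hide the state, $O(\log(1/\varepsilon))$ bits suffice (Corollary 3.4 and Proposition 6.1). The large memory is therefore the price of having unknown distributions and a public state together.

### 1.3 Structure

Section 2 defines the model. Section 3 gives a basic mechanism that loses a logarithmic factor, and Section 4 removes that factor. Section 5 proves the lower bound. Section 6 treats a hidden state, and Section 7 concludes.

## 2 Definitions

**Definition 2.1 (Problem).** There are players $N=\{1,\dots,n\}$, with $n\ge2$, and $T$ rounds. Each round brings one task, which some player must execute. Player $i$ has a distribution function $F_i$ on $[0,1]$, with quantile function $F_i^{-1}$. In round $t$ she privately observes her *normalized cost* $x_{i,t}$, and her real cost is $y_{i,t}=F_i^{-1}(x_{i,t})$. The $x_{i,t}$ are independent and uniform on $[0,1)$.

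Ideal QPQ selects the smallest normalized cost. A player with normalized cost $x$ is thus selected with probability $q(x)=(1-x)^{n-1}$. Since

$$F^{-1}(x)=\int_0^1 \mathbf 1\{x>F(y)\}\,dy, \tag{2.1}$$

her expected cost per task is

$$v(F)=\int_0^1F^{-1}(x)q(x)\,dx=\frac1n\int_0^1(1-F(y))^n\,dy. \tag{2.2}$$

This is at most $\frac1n\int_0^1(1-F)$, which is her cost under random assignment.

**Definition 2.2 (Mechanism with $m$ public bits).** The mechanism has a state $s_t$, visible to all players, in a set of at most $2^m$ elements. The initial state is fixed. In round $t$ the players concurrently send messages from an arbitrary set. A rule maps $t$, $s_t$ and the messages to an executor $d_t\in N$ and a new state $s_{t+1}$. The mechanism also prescribes the *honest* message of player $i$, as a function of $(t,s_t,F_i,x_{i,t})$. All these rules may use fresh randomness and may depend on $T$.

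The clock and each player's knowledge of her own distribution are not charged to the memory. A deviating player may know all the distributions, remember everything she has seen, and compute without limit. For a profile $\mathbf F=(F_1,\dots,F_n)$, let

$$C_i(\mathbf F)=\frac1T\sum_{t=1}^T E\big[y_{i,t}\mathbf 1\{d_t=i\}\big]$$

be the cost per task of player $i$ when everybody is honest.

**Definition 2.3 (Error).** A mechanism has error at most $\varepsilon$ on a class $\mathcal F$ of distributions if the following hold for every $\mathbf F\in\mathcal F^n$ and every player $i$.

- **(P)** *Performance:* $C_i(\mathbf F)\le v(F_i)+\varepsilon$.
- **(I)** *Incentives:* if the others are honest, every strategy of $i$ has expected cost per task at least $C_i(\mathbf F)-\varepsilon$.

Either condition alone needs no memory. Trusting the reports gives (P), and random assignment gives (I). Note that (P) allows a mechanism to do better than QPQ.

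Let $\mathcal F_{\rm all}$ be the class of all distributions on $[0,1]$. For an integer $p\ge1$, let $\mathcal F_p$ consist of those $F\in C^p[0,1]$ with $F(0)=0$, $\frac12\le F'\le\frac32$, and $|F^{(j)}|\le1$ for $2\le j\le p$. This class is convex. We write $U(y)=y$ for the uniform distribution and $\|\cdot\|$ for the norm of $L^2[0,1]$.

## 3 Basic Review Mechanism

A first approach is to replace the history by a few running sums. They are chosen so that any large saving from lying shows up in one of them.

**Definition 3.1 (Pricing).** Let $c=F^{-1}$. Functions $f_1,\dots,f_R:[0,1]\to[-1,1]$ *price $F$ with tolerance $\eta$ and weight $M$* if there are $\hat c=\sum_l a_lf_l$ and $h\ge0$, with $\sum_l|a_l|\le M$ and $\int_0^1h\le\eta$, such that

$$\int_x^z(\hat c(\xi)-c(x))\,|q'(\xi)|\,d\xi\ge-h(x)\qquad\text{for all }x,z. \tag{3.1}$$

Let $P_l$ be the antiderivative of $f_l|q'|$ with mean zero on $[0,1]$. Then $|P_l|\le1$. Put $P=\sum_la_lP_l$. The left side of (3.1) equals $c(x)q(z)+P(z)-c(x)q(x)-P(x)$. Hence, for uniform $x$ and any report $z$, however it depends on $x$,

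$$E[c(x)q(z)]\ge v(F)-\eta-E[P(z)]. \tag{3.2}$$

**Lemma 3.2.** *Let $K\ge1$ be an integer.*

1. *A finite class is priced by its quantile functions, with tolerance $0$ and weight $1$.*
2. *The $K$ functions $\mathbf 1\{\xi\ge l/K\}$, $0\le l<K$, price $\mathcal F_{\rm all}$ with tolerance $(n-1)/K^2$ and weight $1$. One can take $a_l\ge0$ and $\hat c\le c$.*
3. *There are $pK$ functions that price $\mathcal F_p$ with tolerance $O(K^{-2p})$ and weight $O(K)$, where the constants depend on $n$ and $p$.*

*Proof.* For (1), take $\hat c=c$ and use that $c$ is nondecreasing.

For (2), divide $[0,1]$ into $K$ equal cells. On each cell let $\hat c$ be the value of $c$ at the left endpoint. If $z<x$, the left side of (3.1) is nonnegative. If $z>x$, the integrand can be negative only in the cell of $x$. So we may take $h=(n-1)(c-\hat c)/K$, and $\int(c-\hat c)\le1/K$.

For (3), the first $p$ derivatives of $c$ are bounded in terms of $p$, and $c'\ge2/3$. On each cell let $\hat c$ be the Taylor polynomial of $c$ of degree $p-1$ at the left endpoint. This uses $p$ monomials per cell, with bounded coefficients. Its uniform error is $\zeta=O(K^{-p})$. The left side of (3.1) is at least

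$$-(n-1)\int_0^\infty(\zeta-\tfrac23\xi)^+\,d\xi=-\tfrac34(n-1)\zeta^2.\qquad\square$$

**Algorithm 1: Review mechanism, with block length $L\ge8$.**

1. At the start of each block, set all sums $S_{i,l}$ to zero.
2. In each round, player $i$ publishes $z_i\in[0,1]$. Her honest report is $x_i$.
3. The round is *active* if all $|S_{i,l}|\le L^{2/3}$ at its start. In that case the player with the smallest report executes the task. Each $P_l(z_i)$ is rounded toward zero to a multiple of $1/L$ and added to $S_{i,l}$.
4. Otherwise the task is assigned uniformly at random, and the sums do not change.

**Proposition 3.3.** *Suppose $f_1,\dots,f_R$ price every member of $\mathcal F$ with tolerance $\eta$ and weight $M$. Algorithm 1 uses $O(nR\log L)$ bits. For $T\ge L$, its error on $\mathcal F$ is at most $\eta+(4nR+3M)L^{-1/3}$.*

*Proof.* Each sum is a multiple of $1/L$ in $[-L,L]$, which gives the memory bound. Rounding changes a sum by at most $1$.

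By Kolmogorov's inequality, a given sum of an honest player crosses the threshold within a block with probability at most

$$L/(L^{2/3}-1)^2\le4L^{-1/3}. \tag{3.3}$$

Under honest play an active round costs $v(F_i)$ in expectation. Thus $C_i\le v(F_i)+4nRL^{-1/3}$.

Now let player $i$ deviate alone. An inactive round costs her at least $v(F_i)$ in expectation, and (3.2) applies to each active round. Over the active rounds of a block,

$$\sum_tP(z_{i,t})\le M(L^{2/3}+2)\le\tfrac32ML^{2/3}.$$

There are at most $2T/L$ blocks. Her cost per task is therefore at least $v(F_i)-\eta-3ML^{-1/3}$. $\square$

Taking $L$ polynomial in $nR/\varepsilon$ gives the following.

**Corollary 3.4.** *For $T$ at least a suitable polynomial in $1/\varepsilon$, error $\varepsilon$ is achievable with:*

1. *$O(\log(1/\varepsilon))$ public bits on a fixed finite class, for fixed $n$, and in particular for known distributions;*
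2. *$O(n^{3/2}\varepsilon^{-1/2}\log(n/\varepsilon))$ public bits on $\mathcal F_{\rm all}$;*
3. *$O(\varepsilon^{-1/(2p)}\log(1/\varepsilon))$ public bits on $\mathcal F_p$, for fixed $n$ and $p$.*

Algorithm 1 has two weaknesses. It spends logarithmically many bits on every sum, and a single disruptive player can force random assignment on everybody.

## 4 The Digit Balancing Mechanism

We now compare the reports one binary digit at a time, and read a digit only while its owner is tied for the minimum. A counter keeps the zeros and ones balanced in each context in which a digit is read. Ties at fine scales are rare, so the many counters at those scales can be very small.

Fix a depth $J\ge1$ and put $B_j=8^{J-j}$. A *position* is a triple $(u,A,b)$, where:

- $u$ is a binary word with $|u|<J$, the prefix determined so far;
- $A\subseteq N$, with $|A|\ge2$, is the set of remaining candidates;
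- $b$ is a binary word with $|b|<|A|$, the digits already recorded at this level.

The *owner* of the position is the $(|b|+1)$-th smallest member of $A$. The state holds a counter $Z(u,A,b)\in\{0,\dots,B_{|u|}\}$ for each position, initially $B_{|u|}/2$. A *tie* is a pair $(u,A)$ with $|u|=J$ and $|A|\ge2$. For each tie, the state holds a pointer that cycles through $A$.

**Algorithm 2: Digit Balancing (code for node $i$ and one task).**

```
 1  publish the first J binary digits of x_i; receive those of the others
 2  u ← empty word;  A ← N
 3  while |A| ≥ 2 and |u| < J do
 4      b ← empty word
 5      for k in A, in increasing order, do
 6          e ← digit number |u|+1 published by k
 7          if Z(u,A,b) = 0      then e ← 1
 8          if Z(u,A,b) = B_|u|  then e ← 0
 9          Z(u,A,b) ← Z(u,A,b) + 2e − 1
10          record e for k, and append e to b
11      e* ← smallest digit in b
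12      A ← members of A for whom e* was recorded;  append e* to u
13  if |A| = 1 then d ← the member of A
14  else d ← the player at the pointer of (u,A), and advance that pointer
15  if d = i then execute the task
```

### 4.1 Formal Analysis of Digit Balancing

We prove four properties.

1. The state has $O(2^J)$ bits.
2. Tasks are shared evenly, whatever is reported.
3. An honest player pays at most her QPQ cost plus a small error, whatever the others do.
4. A lone deviator gains almost nothing.

The final pair $(u,d)$ is the *outcome* of a round. Let $I_u$ be the half-open interval of numbers whose binary expansion starts with $u$. In an *ideal round*, everybody is honest, lines 7 and 8 are skipped, and ties are broken uniformly at random. We write $E^\circ$ for expectation in an ideal round, and put

$$D=2\cdot3^n8^J,\qquad \eta_J=n^24^{-J}+2D/T.$$

**Memory.** Each word $u$ has at most $\sum_A2^{|A|}\le3^n$ positions.

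**Proposition 4.1.** *Algorithm 2 uses at most $9\cdot3^n2^J$ bits.*

*Proof.* A counter at level $j$ takes at most $4(J-j)$ bits, and $\sum_{j<J}2^j\cdot4(J-j)\le8\cdot2^J$. The pointers take at most $2^J\sum_A|A|\le3^n2^J$ bits. $\square$

**Fairness.** The counters force every outcome to occur with its ideal frequency.

**Proposition 4.2.** *For every sequence of messages and every function $\psi$ from outcomes to $[0,1]$,*

$$\Big|\sum_{t=1}^T\psi(u_t,d_t)-T\,E^\circ\psi\Big|\le D.$$

*In particular, each player executes between $T/n-D$ and $T/n+D$ tasks.*

*Proof.* Let $V(w)$ be the expected value of $\psi$ when a round is completed ideally from the position, tie or outcome $w$. Then $\psi(u_t,d_t)-E^\circ\psi$ is the sum of the increments of $V$ along round $t$. We group these increments by their starting point.

A position $w$ has two successors $w_0,w_1$, and $V(w)$ is the average of their values. The increments from $w$ therefore sum to $\frac12(V(w_1)-V(w_0))$ times the net change of its counter. At level $j$ this is at most $B_j$ in absolute value. At a tie, each complete cycle of the pointer contributes zero, so the total is at most $|A|$ in absolute value. Finally,

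$$3^n\sum_{j<J}2^j8^{J-j}+3^n2^J\le D.\qquad\square$$

**Protection of honest players.** The other players may now collude. By concurrency, their messages in round $t$ cannot depend on $x_{i,t}$.

**Proposition 4.3.** *If player $i$ is honest, then for every behavior of the others and every $\theta\in[0,1]$,*

$$\frac1T\sum_t\Pr[d_t=i,\ x_{i,t}>\theta]\le\frac{(1-\theta)^n}{n}+\eta_J. \tag{4.1}$$

*Consequently, her expected cost per task is at most $v(F_i)+\eta_J$.*

*Proof.* When the outcome is $(u,i)$, the digits recorded for $i$ spell $u$. Let $\tilde x$ be $x_{i,t}$ with its first $|u|$ digits replaced by $u$. We count separately the tasks she executes with $\tilde x>\theta$ and those with $\tilde x\le\theta<x_{i,t}$.

*Tasks with $\tilde x>\theta$.* Her later digits have not been read. So, given the outcome $(u,i)$, the number $\tilde x$ is uniform on $I_u$. Put

$$\psi(u,d)=\mathbf 1\{d=i\}\,\frac{|I_u\cap(\theta,1]|}{|I_u|}.$$

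By Proposition 4.2, the expected number of these tasks is at most $TE^\circ\psi+D$.

The quantity $E^\circ\psi$ is the ideal probability that $d=i$ and $x_i>\theta$. In an ideal round, the probability that $d=i$ given $x_i$ is the average of $q$ over the dyadic cell of length $2^{-J}$ containing $x_i$. This is because players in the same cell are exchangeable. Averaging affects $\int_\theta^1q$ only in the cell of $\theta$, and $|q'|\le n-1$. Hence

$$E^\circ\psi\le(1-\theta)^n/n+(n-1)4^{-J}.$$

*Tasks with $\tilde x\le\theta<x_{i,t}$.* Some digit of $i$ was changed in line 7 or 8. Let $u'$ be the word of the position where this first happened. Both $\tilde x$ and $x_{i,t}$ lie in $I_{u'}$, so $\theta\in I_{u'}$. It therefore suffices to count *boundary visits*, meaning visits with the counter at $0$ or $B_j$, to positions owned by $i$ whose interval contains $\theta$.

Fix such a position, at level $j$. Given everything read before a visit, the digit of $i$ is a fair coin. Thus $(Z-B_j/2)^2$ increases by $1$ in expectation at an interior visit. At a boundary visit it changes by $1-B_j$. It starts at zero and stays nonnegative, so

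$$E[\text{boundary visits}]\le E[\text{visits}]/B_j.$$

At level $j$, at most one word $u'$ has $\theta\in I_{u'}$. A round visits at most one position owned by $i$ with this word, and does so only if its final word strictly extends $u'$. In an ideal round that requires two players in $I_{u'}$, which has probability at most $\frac{n^2}{2}4^{-j}$. By Proposition 4.2, the expected number of boundary visits is at most

$$\sum_{j<J}\Big(\frac{n^2}2\,4^{-j}T+D\Big)8^{j-J}\le\frac{n^2}2\,4^{-J}T+D.$$

Adding the two counts and using $n-1\le n^2/2$ proves (4.1). For the last claim, set $\theta=F_i(y)$ and integrate over $y$, using (2.1) and (2.2). $\square$

**Players' strategies.** Protecting the other players limits what a deviator can obtain.

**Theorem 4.4.** *Algorithm 2 has error at most $n\eta_J$ on $\mathcal F_{\rm all}$. For fixed $n$, it achieves error $\varepsilon$ with $O(\varepsilon^{-1/2})$ public bits once $T$ exceeds a constant multiple of $\varepsilon^{-5/2}$.*

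*Proof.* Proposition 4.3 gives $C_i\le v(F_i)+\eta_J$. Now let $i$ deviate alone. With probability $(1-\theta)^n$ all normalized costs in a round exceed $\theta$, and then so does the executor's. Subtracting (4.1) for the $n-1$ honest players gives

$$\frac1T\sum_t\Pr[d_t=i,\ x_{i,t}>\theta]\ge\frac{(1-\theta)^n}n-(n-1)\eta_J.$$

By (2.1), her cost per task is at least $v(F_i)-(n-1)\eta_J$. This proves the error bound. For the second claim, take the least $J\ge1$ with $n^34^{-J}\le\varepsilon/2$. $\square$

## 5 Bounds

We now show that every mechanism needs this much memory. We first describe the attack and then prove two estimates for it. The lemmas are stated for player 1 and apply to any player.

When a profile $\mathbf G$ is played honestly, let $q_{t,s}(z)$ be the probability that player 1 executes task $t$, given that $s_t=s$ and $x_{1,t}=z$.

**The predictive PIT.** Suppose the distribution $F$ of player 1 is drawn once, at the start, from a finite subset of $\mathcal F_p$. The other players are honest, with distributions $G_2,\dots,G_n$.

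**Lemma 5.1.** *For any $G_1$, player 1 has a strategy with the following properties, on average over $F$. For each $t$, the state $s_t$ has the same law as under honest play of $\mathbf G=(G_1,\dots,G_n)$. Her expected cost in round $t$ is*

$$E\int_0^1\bar F_t^{-1}(z)\,q_{t,s_t}(z)\,dz,\qquad\text{where }\bar F_t=E[F\mid s_t].$$

*Proof.* We define the strategy by induction on $t$. Its first $t-1$ rounds determine the joint law of $(F,s_t)$, and hence $\bar F_t$. In round $t$, she computes $z=\bar F_t(y_{1,t})$. She sends the honest message for distribution $G_1$ and normalized cost $z$.

Given $s_t$, her cost $y_{1,t}$ has distribution function $\bar F_t$, which is continuous and strictly increasing. So $z$ is uniform, and it is independent of $s_t$ and of the current costs of the others. If $s_t$ has its honest law, it follows that the state and the messages have their honest joint law. Then $s_{t+1}$ also has its honest law. The cost formula follows from $y_{1,t}=\bar F_t^{-1}(z)$. $\square$

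**What the state can predict.** The next estimate is standard. Here $|\cdot|$ is the Euclidean norm.

**Lemma 5.2.** *Let $g\in\{-1,1\}^K$ have independent coordinates, and let $s$ take at most $2^m$ values. Then $E\big|E[g\mid s]-Eg\big|^2\le2m$.*

*Proof.* By Pinsker's inequality, coordinate $k$ contributes at most $2I(g_k;s)$, with mutual information measured in nats. By independence, $\sum_kI(g_k;s)\le I(g;s)\le m\ln2$. $\square$

**Nearly uniform profiles.** At these profiles, condition (P) forces the allocation to be close to that of QPQ.

**Lemma 5.3.** *Let $\mathbf G\in\mathcal F_p^n$ satisfy $\sup|G_i-U|\le\rho$ for all $i$. If (P) holds at $\mathbf G$, then under honest play*

$$\frac1T\sum_tE\|q_{t,s_t}-q\|^2\le12n^3(\rho^2+\varepsilon).$$

*Proof.* Let $\lambda=\sum_iC_i(\mathbf G)-E\min_iy_i$ be the excess total cost per task. We have $E\min_iy_i=\int_0^1\prod_i(1-G_i)$. Put $\Gamma(a)=\frac1n\sum_ia_i^n-\prod_ia_i$. By (P) and (2.2),

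$$\lambda\le n\varepsilon+\int_0^1\Gamma\big(1-G_1(y),\dots,1-G_n(y)\big)\,dy.$$

Both $\Gamma$ and its gradient vanish when all coordinates are equal. On $[0,1]^n$, the absolute values of its second partial derivatives sum to at most $2n(n-1)$. Taylor expansion around $(1-y,\dots,1-y)$ gives

$$\lambda\le n\varepsilon+n(n-1)\rho^2.$$

Let $Y=\min_{j\ne1}y_j$, and let $\tilde q(z)=\Pr[Y>G_1^{-1}(z)]$. Since $|G_j-G_1|\le2\rho$, we have $|\tilde q-q|\le2(n-1)\rho$.

Condition on $s_t=s$ and $x_{1,t}=z$. Let $\mathcal E$ be the event that exactly one of $d_t=1$ and $Y>y_1$ holds. Its probability is at least $|q_{t,s}(z)-\tilde q(z)|$. On $\mathcal E$, the executor's cost exceeds the minimum by at least $|Y-y_1|$. The density of $Y$ is at most $\frac32(n-1)$, so

$$E\big[|Y-y_1|\mathbf 1_{\mathcal E}\big]\ge\int_0^\infty\big(\Pr[\mathcal E]-3(n-1)\xi\big)^+d\xi=\frac{\Pr[\mathcal E]^2}{6(n-1)}.$$

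Averaging over $z$, $s$ and $t$ gives $\frac1T\sum_tE\|q_{t,s_t}-\tilde q\|^2\le6(n-1)\lambda$. The quantity in the lemma is thus at most

$$12(n-1)\lambda+8(n-1)^2\rho^2\le12n^3(\rho^2+\varepsilon).\qquad\square$$

**The lower bound.** One cheap deviation is not yet a contradiction, because a mechanism might offer the same saving to an honest player. We give two players slightly correlated distributions and show that it cannot offer the saving to both.

**Theorem 5.4.** *For all $n\ge2$ and $p\ge1$ there is $\gamma>0$ with the following property. For every $T\ge1$, every mechanism with $m$ public bits has error at least $\gamma(m+1)^{-2p}$ on $\mathcal F_p$. In particular, error $\varepsilon$ on $\mathcal F_{\rm all}$ requires $\Omega(\varepsilon^{-1/2})$ public bits.*

*Proof.* Let the error be at most $\varepsilon$.

*Step 1: the distributions.* Fix a nonzero smooth function $\beta$ supported in $(0,1)$, with $|\beta^{(j)}|\le\frac12$ for $0\le j\le p$. Put $\kappa=\int\beta^2\le1$. Let $K=K_0(m+1)$, where the integer $K_0\ge2n$ will depend only on $n$ and $p$. Put $\rho=K^{-p}$. We may assume $\varepsilon\le\rho^2$, since otherwise the bound already holds.

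For $g\in[-1,1]^K$ define

$$F_g=U+\sum_{k=1}^Kg_k\varphi_k,\qquad\varphi_k(y)=\rho\,\beta(Ky-k+1).$$

The $\varphi_k$ have disjoint supports. Hence $F_g\in\mathcal F_p$ and $\sup|F_g-U|\le\rho$. Moreover,

$$\|F_g-F_{g'}\|^2=\frac{\kappa\rho^2}K|g-g'|^2,\qquad\|F_g^{-1}-F_{g'}^{-1}\|^2\le6\|F_g-F_{g'}\|^2. \tag{5.1}$$

For the inequality, substitute $z=F_g(y)$, and use that $F_{g'}^{-1}$ is $2$-Lipschitz and that the density of $F_g$ is at most $\frac32$.

Put $r=1/(4n^2)$. Draw $g^1,g^2\in\{-1,1\}^K$ so that the pairs $(g^1_k,g^2_k)$ are independent, each sign has mean zero, and $E[g^1_kg^2_k]=r$. Consider the random profile

$$\mathbf F=(F_{g^1},F_{g^2},U,\dots,U).$$

*Step 2: what player 1 can obtain.* Condition on $g^2$. Then $g^1$ has independent coordinates and mean $rg^2$. Let player 1 use the strategy of Lemma 5.1 for

$$\mathbf G=(F_{rg^2},F_{g^2},U,\dots,U).$$

Her predictive distribution is $\bar F_t=F_{\bar g_t}$, where $\bar g_t=E[g^1\mid s_t,g^2]$. Her cost in round $t$ is the expectation of

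$$\int G_1^{-1}q_{t,s_t}\;+\;\big(v(\bar F_t)-v(G_1)\big)\;+\;\int(\bar F_t^{-1}-G_1^{-1})(q_{t,s_t}-q). \tag{5.2}$$

Take expectations and average over $t$. Since $s_t$ has its honest law, the first term becomes $C_1(\mathbf G)$. By (P), this is at most $v(G_1)+\varepsilon$.

For the third term, Lemma 5.2 and (5.1) give $E\|\bar F_t^{-1}-G_1^{-1}\|^2\le12\rho^2m/K$. By Lemma 5.3 and the Cauchy–Schwarz inequality, this term contributes at most

$$\sqrt{12\rho^2m/K}\,\sqrt{24n^3\rho^2}\le17n^{3/2}\rho^2\sqrt{m/K}.$$

Now average over $g^2$ as well. We have $E\bar g_t=0$. By orthogonality and Lemma 5.2,

$$E|\bar g_t|^2=r^2K+E|\bar g_t-rg^2|^2\le r^2K+2m.$$

The second derivative of $a\mapsto(1-a)^n/n$ is at most $n-1$ on $[0,1]$. When (2.2) is expanded around $U$, the linear term has mean zero. Therefore

$$E\,v(\bar F_t)\le v(U)+\frac n2\kappa\rho^2\Big(r^2+\frac{2m}K\Big).$$

Condition (I) holds at every realization of $\mathbf F$, so honesty costs at most $\varepsilon$ more than this strategy. The terms $v(G_1)$ cancel, and we obtain

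$$E\,C_1(\mathbf F)\le v(U)+2\varepsilon+\frac n2\kappa\rho^2\Big(r^2+\frac{2m}K\Big)+17n^{3/2}\rho^2\sqrt{\frac mK}. \tag{5.3}$$

The same argument gives (5.3) for player 2. For $i\ge3$, condition (P) gives $C_i(\mathbf F)\le v(U)+\varepsilon$.

*Step 3: what is feasible.* Every task costs at least $\min_iy_i$. Hence

$$
\begin{aligned}
E\sum_iC_i(\mathbf F)&\ge E\int_0^1(1-F_{g^1})(1-F_{g^2})(1-y)^{n-2}\,dy\\
&=n\,v(U)+r\sum_k\int_0^1\varphi_k^2(y)(1-y)^{n-2}\,dy.
\end{aligned}
$$

The last sum is at least

$$\frac{\kappa\rho^2}K\sum_{k=1}^K\Big(1-\frac kK\Big)^{n-2}\ge\kappa\rho^2\Big(\frac1{n-1}-\frac1K\Big)\ge\frac{\kappa\rho^2}{2n}.$$

*Step 4: comparison.* Adding the upper bounds of Step 2 and comparing with Step 3 gives

$$(n+2)\varepsilon\ge\rho^2\Big(\frac{\kappa r}{2n}-\kappa nr^2-\frac{2nm}K-34n^{3/2}\sqrt{\frac mK}\Big).$$

The first two terms in the bracket sum to $\kappa/(16n^3)$. Since $m/K<1/K_0$, we can choose $K_0$ so that the last two subtract at most half of this. Then

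$$\varepsilon\ge\frac{\kappa}{32n^3(n+2)}\,\big(K_0(m+1)\big)^{-2p}.$$

The claim for $\mathcal F_{\rm all}$ follows from the case $p=1$. $\square$

## 6 Implementation with a Central Entity

The attack of Lemma 5.1 reads the state. We now show that this is essential. Suppose a trusted entity keeps the state, and the players see only the messages and the executors. The error is defined as before.

The entity uses the $K$ step functions of Lemma 3.2(2), whose tolerance is $\eta=(n-1)/K^2$. It repeats the following cycle, with $L\ge8$.

**Algorithm 3: Hidden review.**

1. Draw a secret index $l$ uniformly from $\{0,\dots,K-1\}$.
2. For $L$ rounds, select the smallest report. Starting from zero, accumulate only the $n$ rounded sums $S_{i,l}$.
3. Flag every player with $S_{i,l}>L^{2/3}$. Each flagged player in turn executes $nKL$ consecutive tasks.

**Proposition 6.1.** *With a hidden state, $O(n\log(n/\varepsilon))$ bits achieve error $\varepsilon$ on $\mathcal F_{\rm all}$, for $T$ at least a suitable polynomial in $n/\varepsilon$.*

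*Proof.* Fix a player with distribution $F$ and mean cost $\mu$. Recall that $v(F)\le\mu/n$. Her *excess* in a set of rounds is her cost in those rounds minus $v(F)$ per round.

By (3.3), an honest player is flagged with probability at most $4L^{-1/3}$. If everybody is honest, her expected excess in a cycle is thus at most $4nKL^{2/3}$.

Now let her deviate alone. By (3.2), her expected excess in step 2 is at least $-L\eta-E\sum_tP(z_t)$. Let $\mathcal E$ be the event that her reports would be flagged for at least one index.

- Outside $\mathcal E$ we have $\sum_tP(z_t)\le L^{2/3}+1$, because $a_l\ge0$ and $\sum_la_l\le1$.
- On $\mathcal E$ we have $\sum_tP(z_t)\le(n-1)\mu L$, because $|P|\le\int\hat c\,|q'|\le(n-1)\mu$.

Nothing she observes during step 2 depends on $l$. So, given $\mathcal E$, she is flagged with probability at least $1/K$. Being flagged adds an expected excess of

$$(\mu-v(F))\,nKL\ge(n-1)\mu KL,$$

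which offsets the bound on $\mathcal E$. The penalties of the honest players lower her expected excess by at most $4nKL^{2/3}$. Her expected excess in a cycle, given the past, is therefore at least $-L\eta-O(nKL^{2/3})$.

For $T\ge L$, at most $2T/L$ cycles begin. Completing the last one changes her excess by at most $2n^2KL$. The error is thus at most

$$2\eta+O\big(nKL^{-1/3}+n^2KL/T\big).$$

Choose $K$, then $L$, then the lower limit on $T$, each polynomial in $n/\varepsilon$. The state consists of $l$, the $n$ sums and the position in the cycle, which take $O(n\log(nKL))$ bits. $\square$

## 7 Conclusion and Future Work

In the model of Section 2, with a fixed number of players and a long horizon, the best error achievable on all distributions with $m$ public bits is $\Theta(m^{-2})$. No better goodness-of-fit test or richer message space can improve this rate. Known distributions or a hidden state make the error exponentially small in $m$.

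Three questions remain open. First, our constants do not match in $n$: the memory of Algorithm 2 is exponential in $n$, while Algorithm 1 is polynomial in $n$ but does not protect honest players. Second, a logarithmic gap remains for $\mathcal F_p$ with $p\ge2$. Third, the predictive PIT may be expensive to compute, so cryptography might allow a short public state against computationally bounded players.

## References

[1] A. Santos, A. Fernández Anta, L. López Fernández. Quid Pro Quo: A mechanism for fair collaboration in networked systems. arXiv:1207.6045.

[2] M. O. Jackson, H. F. Sonnenschein. Overcoming incentive constraints by linking decisions. *Econometrica* 75, 2007.

[3] E. Christoforou, A. Fernández Anta, A. Santos. A mechanism for fair distribution of resources without payments. arXiv:1502.03337.

[4] I. Ball, D. Kattwinkel. Quota mechanisms: Finite-sample optimality and robustness. Preprint, 2023.

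[5] A. Gorokh, S. Banerjee, K. Iyer. From monetary to nonmonetary mechanism design via artificial currencies. *Mathematics of Operations Research* 46, 2021.

[6] S. R. Balseiro, H. Gurkan, P. Sun. Multiagent mechanism design without money. *Operations Research* 67, 2019.

[7] M. Blanchard, P. Jaillet. Near-optimal mechanisms for resource allocation without monetary transfers. arXiv:2408.10066.

[8] S. Yin, S. Agrawal, A. Zeevi. Online allocation and learning in the presence of strategic agents. arXiv:2209.12112.

[9] E. Csóka. Prior-free collusion-proof dynamic mechanisms. arXiv:2511.15727.

[10] E. Csóka. A 1.283 price-of-anarchy bound for the repeated virtual first-price auction. arXiv:2609.05499.

[11] T. Berg, O. Ordentlich, O. Shayevitz. On the memory complexity of uniformity testing. arXiv:2206.09395.

[12] M. Ajtai, V. Braverman, T. S. Jayram, S. Silwal, A. Sun, D. P. Woodruff, S. Zhou. The white-box adversarial data stream model. arXiv:2204.09136.

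[13] A. S. Kyle. Continuous auctions and insider trading. *Econometrica* 53, 1985.

[14] A. Neyman, D. Okada. Strategic entropy and complexity in repeated games. *Games and Economic Behavior* 29, 1999.

[15] R. B. Myerson, M. A. Satterthwaite. Efficient mechanisms for bilateral trading. *Journal of Economic Theory* 29, 1983.

[16] R. Radner. Repeated principal-agent games with discounting. *Econometrica* 53, 1985.

[17] A. E. Holroyd, J. Propp. Rotor walks and Markov chains. *Contemporary Mathematics* 520, 2010.

[18] R. Dwivedi, O. N. Feldheim, O. Gurel-Gurevich, A. Ramdas. The power of online thinning in reducing discrepancy. *Probability Theory and Related Fields* 174, 2019.
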